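\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,boxedminipage}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lap}{Lap}

\title{Optimal error for incoherent singular vectors\\ under pure differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, the error with which the top singular
vector of an incoherent matrix can be computed under entry-level differential
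privacy. For every $n\times n$ matrix $A$, our algorithm returns a unit vector
$x$ with $\E\|Ax\|\ge\sigma_1(A)-O(\sqrt{\mu_1}/\epsilon)$, where $\mu_1$ is the
coherence of the top pair of singular vectors alone. The algorithm is
$(\epsilon,0)$-differentially private, assumes nothing about the spectrum, and
is not told $\mu_1$. A matching lower bound holds even for
$\delta=\epsilon/30$. The guarantees of Hardt and Roth, Hardt and Price, and
d'Orsi and Novikov all need $\delta>0$ and separated singular values, and they
lose logarithmic factors. Our optimal algorithm is not efficient in general. We
give a second purely private algorithm, a form of inverse iteration with a
random diagonal shift, that runs in polynomial time on every matrix and loses a
single factor of $\log n$. We also attain the optimal error in polynomial time
when only a constant number of singular values lie near the top.
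\end{abstract}

\section{Introduction}

The leading singular vector of a data matrix is the starting point of principal
component analysis and of most spectral algorithms on graphs. When the entries
record ratings or relationships, we would like to publish this vector without
exposing any one entry. Adding noise to every entry achieves this, but it costs
an additive error of order $\sqrt n/\epsilon$, which for a sparse matrix may
exceed the top singular value.

Hardt and Roth~\cite{HR13} showed that the dimension can be traded for the
\emph{coherence} $\mu(A)\in[1,n]$, which is small when all singular vectors of
$A$ are spread out. Their main theorem assumes that
$\sigma_k\le(1-\gamma/2)\sigma_1$ and gives an $(\epsilon,\delta)$-differentially
private unit vector $x$ with
\begin{equation}\label{eq:HR}
\sigma_1-\|Ax\|=O\left(\frac{k\log\sigma_1}{\gamma}\cdot
\frac{\sqrt{\mu(A)\log(1/\delta)}\,\log n}{\epsilon}\right).
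\end{equation}
They asked whether it is enough for the leading singular vectors to be
incoherent. This was confirmed for matrices with a spectral gap by d'Orsi and
Novikov~\cite{dN25}, whose result is the strongest we know in this privacy
model. For the top singular vector $v_1$ it reads
\begin{equation}\label{eq:dN}
\sin\angle(x,v_1)=O\left(\frac{\sqrt{(\mu_1(A)+\log(1/\delta))\log(1/\delta)}}
{\epsilon\,(\sigma_1-\sigma_2)}\right),
\end{equation}
where $\mu_1(A)\le\mu(A)$ is the coherence of the top pair of singular vectors.

Both bounds become vacuous as $\delta\to0$, and both become vacuous when many
singular values crowd near $\sigma_1$. The known lower bound,
$\Omega(\sqrt\mu/\epsilon)$, shows neither effect. Is either one a real cost of
privacy? We show that neither is. The optimal error is
$\Theta(\sqrt{\mu_1}/\epsilon)$, and it is attained with $\delta=0$ whatever the
spectrum.

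\subsection{Our Results}

For a unit vector $v\in\R^n$ put $\mu(v)=n\|v\|_\infty^2$. Throughout,
$A\in\R^{n\times n}$, $n\ge2$ and $0<\epsilon\le1$, and $O(\cdot)$ hides only
absolute constants. All our privacy guarantees hold for all inputs.

\begin{theorem}[Optimal error]\label{thm:main}
There is an $(\epsilon,0)$-differentially private algorithm that, given any $A$,
returns a unit vector $x$ with
\[
\E\|Ax\|\ \ge\ \max_{\|u\|=\|v\|=1}
\left\{u^TAv-\frac{300}{\epsilon}\sqrt{\max\{\mu(u),\mu(v)\}}\right\}
\ \ge\ \sigma_1(A)-\frac{300\sqrt{\mu_1(A)}}{\epsilon}.
\]
\end{theorem}

This removes $k$, $\gamma$, $\sigma_1$, $n$ and $\delta$ from the right side
of~\eqref{eq:HR} and replaces $\mu(A)$ by $\mu_1(A)$. The first inequality says
more: the algorithm competes with every incoherent pair of vectors, singular or
not. The rate cannot be improved, even with approximate privacy, a spectral gap
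and a fully incoherent matrix.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $2\le\mu\le n$ be powers of two and let $0\le\delta\le\epsilon/30$. For every
$(\epsilon,\delta)$-differentially private algorithm returning a unit vector
$x$, there is a matrix $A$ with $\mu(A)=\mu_1(A)=\mu$ and
$\sigma_2\le\sigma_1/\sqrt2$ on which
$\E\|Ax\|\le\sigma_1-\sqrt\mu/(544\epsilon)$.
\end{theorem}

\subsection{Efficient algorithms}

The algorithm of Theorem~\ref{thm:main} solves a nonconvex quadratic program,
and we do not know how to implement it in polynomial time. A different
algorithm is efficient on all inputs and comes within one logarithm. In
statements about running time, $W\ge2$ is a public bound on the absolute values
of the entries.

\begin{theorem}[Polynomial time]\label{thm:poly}
There is an $(\epsilon,0)$-differentially private algorithm that, given any $A$,
runs in time $\mathrm{poly}(n,\log W,\log(2/\epsilon))$ and with probability
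$9/10$ returns a unit vector $x$ with
\[
\|Ax\|\ge\sigma_1(A)-O\left(\epsilon^{-1}\sqrt{\mu_1(A)}\,\log n\right).
\]
\end{theorem}

The logarithm can be removed when few singular values are close to the top.

\begin{theorem}[Few large singular values]\label{thm:few}
There are a constant $C$ and an $(\epsilon,0)$-differentially private algorithm
with a parameter $\mu\in[1,n]$ such that the following holds. Suppose
$\mu_1(A)\le\mu$, and let $r$ be the number of singular values that are at least
$\sigma_1-C\sqrt\mu/\epsilon$. With probability $9/10$, the algorithm stops
within time $(nW/\epsilon)^{O(r)}$ and returns a unit vector $x$ with
\[
\|Ax\|\ge\sigma_1-\frac{C\sqrt\mu}{\epsilon}
\qquad\text{and}\qquad
(\sigma_1-\sigma_2)\sin\angle(x,v_1)\le\frac{C\sqrt\mu}{\epsilon}.
\]
\end{theorem}

Under the decay assumption of Hardt and Roth we have $r<k$ as soon as
$\sigma_1>2C\sqrt\mu/(\gamma\epsilon)$, so the time is polynomial in $n$, $W$ and
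$1/\epsilon$ for constant $k$. Whenever the angle bound is nontrivial we have
$r=1$. Thus, given a bound on the coherence, we obtain~\eqref{eq:dN} in such time
with $\delta=0$ and with both logarithms deleted. None of our algorithms matches
the nearly linear running time of power iteration.

\subsection{Our Techniques}

It suffices to maximize $x^TAx$ for symmetric $A$. On unit vectors of coherence
$\mu$ this function has sensitivity about $\mu/n$, and the domain has dimension
about $n$. The usual analysis of the exponential mechanism therefore gives
nothing better than $\mu/\epsilon$. To reach $\sqrt\mu/\epsilon$ we use the fact
that \emph{a change in one entry is dominated, in the positive semidefinite
order, by a change in two diagonal entries}. Each of our algorithms subtracts a
secret random diagonal matrix from $A$. Translating this matrix turns a change
of the input into a negative semidefinite one, and we design the algorithms so
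that such a change has a favorable sign in the privacy analysis. No eigenvector
perturbation bound is used, which is why no gap is needed.

For Theorem~\ref{thm:main} we maximize $x^T(A-D)x+2z^Tx$ over incoherent unit
vectors, with $D$ diagonal and $z$ a Laplace vector. For any candidate output
$x$, a small translation of $(D,z)$ makes the change in the objective a concave
quadratic that peaks at $x$. If $x$ was optimal before, it still is.

For Theorem~\ref{thm:poly} we solve one linear system $My=z$, where $M$ is a
positive definite matrix of the form $\lambda I+D-A$, up to scaling. The shift
$\lambda$ must be close to the top eigenvalue, and $D$ must suppress the
coordinates on which $y$ would otherwise concentrate. We draw $(\lambda,D)$ from
a log-concave density containing the barrier $\tr M^{-1}$. The barrier is
monotone in $M$, which gives privacy. Its partial derivatives in $D$ are
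proportional to the variances of the coordinates of $y$. A typical sample nearly
satisfies the first-order optimality conditions in every coordinate, and these
conditions say that $y$ is incoherent and that $D$ is large only where it has to
be.

\subsection{Related Work}

Coherence entered private matrix approximation in~\cite{HR12,HR13}. Hardt and
Price~\cite{HP14} and Balcan et al.~\cite{BDWY16} extended the analysis of noisy
power iteration to subspaces, with bounds that depend on a gap and on $\delta$.
The theorem of d'Orsi and Novikov~\cite{dN25} also covers subspaces and a broader
notion of adjacency, and it needs no coherence bound as input. We improve only
its rank-one, entry-level case. Coherence-dependent bounds under the stronger
row-level notion of privacy, with $\delta>0$ and a gap, appear
in~\cite{NEN26,LNEN26}. The purely private algorithms of~\cite{CSS12,KT13} also
protect larger changes, and their error is polynomial in the dimension. Chen,
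Sridharan and Steurer~\cite{CSS26} give efficient purely private algorithms for
block models and for Max-Cut on graphs of low threshold rank. Their method,
sampling a sketch of a convex relaxation, differs from ours.

Section~\ref{sec:quad} is a form of objective perturbation~\cite{CMS11}.
Translating the noise so as to preserve a nonconvex optimum is an idea of Neel,
Roth and Wu~\cite{NRW19}, developed further in~\cite{NRVW20}. On $\{-1,1\}^n$,
where the diagonal noise has no effect, our argument is essentially theirs.
Cortild and Cartis~\cite{CC26} use random quadratic perturbations to obtain
approximate privacy. In Section~\ref{sec:inverse}, the diagonal shift plays the
role of the dual variables of the Max-Cut relaxation~\cite{DP93}. The barrier is
that of Batson, Spielman and Srivastava~\cite{BSS12}, and the view of $M^{-2}$ as
a regularized primal solution is from~\cite{ALO15}. Enumerating the few nonconvex
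directions of a quadratic, as in Section~\ref{sec:few}, is a known device in
optimization~\cite{Vav92} and in sampling~\cite{KLR22}. Our lower bound adapts the
reconstruction argument of~\cite{HR13}, which follows~\cite{DN03} and is carried
out there for $\epsilon=\mu/n$.

\section{Preliminaries}

\begin{definition}
Two matrices are \emph{neighboring} if they differ in one entry, by at most $1$.
An algorithm $\mathcal M$ is \emph{$(\epsilon,\delta)$-differentially private} if
$\Pr\{\mathcal M(A)\in S\}\le e^\epsilon\,\Pr\{\mathcal M(A')\in S\}+\delta$ for
all neighboring $A,A'$ and all measurable $S$. When $\delta=0$ we call it
\emph{$\epsilon$-private}.
\end{definition}

Privacy is preserved by post-processing, and the parameters add under adaptive
composition. The distribution $\Lap(b)$ has density $e^{-|t|/b}/(2b)$ and
variance $2b^2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and
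$\langle X,Y\rangle=\tr X^TY$. Logarithms are natural. Running time is counted in
real arithmetic, with eigendecompositions and samples from standard
one-dimensional distributions available at polynomial cost.

We use the exponential mechanism~\cite{MT07} in the following form.

\begin{lemma}[Selection]\label{lem:select}
Let $q_0,\dots,q_J$ be functions of the input, each changing by at most $S$
between neighbors. Choose $\hat\jmath=j$ with probability proportional to
$2^{-j}e^{\epsilon q_j/(4S)}$. This is $(\epsilon/2)$-private, and
$\E\, e^{\epsilon(q_j-q_{\hat\jmath})/(4S)}\le2^{j+1}$ for every $j$.
\end{lemma}
\begin{proof}
Each weight, and hence their sum $Z$, changes by a factor of at most
$e^{\epsilon/4}$ between neighbors. The expectation equals
$\sum_k2^{-k}e^{\epsilon q_j/(4S)}/Z$, and $Z\ge2^{-j}e^{\epsilon q_j/(4S)}$.
\end{proof}

\subsection{Matrix coherence}

\begin{definition}
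The \emph{top coherence} $\mu_1(A)$ is the minimum of $\max\{\mu(u),\mu(v)\}$ over
unit vectors $u,v$ with $u^TAv=\sigma_1(A)$.
\end{definition}

The coherence $\mu(A)$ of~\cite{HR13} is the maximum of $\mu(\cdot)$ over all left
and right vectors of a given singular value decomposition. Thus
$1\le\mu_1(A)\le\mu(A)\le n$.

\subsection{Reduction to symmetric matrices}\label{sec:sym}

Call two symmetric matrices \emph{adjacent} if their difference $E$ satisfies
$\sum_{ij}|E_{ij}|\le2$. In particular $\|E\|\le2$. As in~\cite{HR13}, we pass from
$A$ to
\[
B=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.
\]
Neighboring matrices become adjacent, and the eigenvalues of $B$ are
$\pm\sigma_i(A)$. For unit vectors $u,v$, the vector $w=(u,v)/\sqrt2$ has
$w^TBw=u^TAv$ and $\mu(w)=\max\{\mu(u),\mu(v)\}$. Conversely, given a unit vector
$y=(p,q)$, put $x=q/\|q\|$, or let $x$ be any unit vector if $q=0$. Then
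\[
y^TBy\le2\|p\|\|q\|\,\|Ax\|\le\|Ax\|
\qquad\text{and}\qquad
\sin\angle(x,v)\le\sqrt2\sin\angle(y,w).
\]
The second inequality holds because $\|v-\sqrt2tq\|\le\sqrt2\|w-ty\|$ for all $t$.

So in Sections~\ref{sec:quad}--\ref{sec:few} the matrix $A$ is symmetric with
eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, privacy refers to adjacent matrices,
and the goal is to make $x^TAx$ large. Rectangular inputs can be padded with
zeros, with coherence measured after padding. All our privacy proofs use the
following observation.

\begin{lemma}[Diagonal domination]\label{lem:dom}
If $A$ and $A+E$ are adjacent, there is a vector $h\ge0$ with $\|h\|_1\le2$ such
that $P=\diag(h)-E$ is positive semidefinite and $\|Px\|_1\le4\|x\|_\infty$ for all
$x$.
\end{lemma}
\begin{proof}
Take $h_i=\sum_j|E_{ij}|$. Then $P$ is symmetric and diagonally dominant with a
nonnegative diagonal, and $\sum_{ij}|P_{ij}|\le4$.
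\end{proof}

\section{Private maximization of a quadratic form}\label{sec:quad}

We first analyze the mechanism of Figure~\ref{fig:pq} on an arbitrary domain,
and then specialize it to incoherent unit vectors.

\begin{figure}[ht]
\begin{boxedminipage}{\textwidth}
\textbf{Input:} Symmetric $A$, a nonempty compact set $K\subseteq[-\rho,\rho]^n$, a
scale $b>0$ and $\beta\in(0,\infty]$. If $\beta<\infty$, also a probability measure
$\nu$ on $K$.
\begin{enumerate}
\item Independently for $i\in[n]$, draw $d_i\ge0$ from the exponential
distribution with mean $b$, and draw $z_i\sim\Lap(b\rho)$.
\item Let $N(y)=-\sum_id_iy_i^2+2z^Ty$ and $F(y)=y^TAy+N(y)$.
\item If $\beta<\infty$, draw $x$ with density proportional to $e^{\beta F}$ with
respect to $\nu$. If $\beta=\infty$, let $x$ maximize $F$ over $K$.
\end{enumerate}
\textbf{Output:} $x$.
\end{boxedminipage}
\caption{The perturbed quadratic mechanism (PQ).}\label{fig:pq}
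\end{figure}

\begin{lemma}\label{lem:pqpriv}
PQ is $(6/b)$-private.
\end{lemma}
\begin{proof}
First let $\beta<\infty$. Given $(d,z)$, the density of the output at $x\in K$ is
\[
\pi_{A,d,z}(x)=\left(\int_Ke^{\beta(F(y)-F(x))}\,d\nu(y)\right)^{-1}.
\]
Fix $x$ and an adjacent matrix $A'=A+E$, and take $h,P$ from Lemma~\ref{lem:dom}.
Let $F'$ be the objective built from $A'$, $d'=d+h$ and $z'=z+Px$. Then
$F'(y)=F(y)-y^TPy+2x^TPy$, so
\[
F'(y)-F'(x)=F(y)-F(x)-(y-x)^TP(y-x)\le F(y)-F(x).
\]
Hence $\pi_{A',d',z'}(x)\ge\pi_{A,d,z}(x)$. For fixed $x$, the map
$(d,z)\mapsto(d',z')$ is a translation. It keeps $d$ nonnegative, and it lowers the
log-density of the noise by at most $\|h\|_1/b+\|Px\|_1/(b\rho)\le6/b$. Integrating
over $(d,z)$, the output density at $x$ under $A'$ is at least $e^{-6/b}$ times that
under $A$.

Now let $\beta=\infty$. For fixed $d$, the function $z\mapsto\max_KF$ is convex, and
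every maximizer $x$ gives a subgradient $2x$. A finite convex function is
differentiable almost everywhere, so the maximizer is almost surely unique. Fix
any $\nu$ with support $K$. As $\beta\to\infty$, the output of PQ converges in
distribution to the maximizer. The inequality
$\E_A\varphi(x)\le e^{6/b}\,\E_{A'}\varphi(x)$ therefore passes to the limit for all
continuous $\varphi\ge0$. By regularity it extends to indicators of Borel sets.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\Gamma=2\rho\|d\|+2\|z\|$. Then $|N(x)-N(y)|\le\Gamma\|x-y\|$ for all
$x,y\in[-\rho,\rho]^n$, and $\E\Gamma\le6b\rho\sqrt n$.
\end{lemma}
\begin{proof}
The first claim follows from $|x_i^2-y_i^2|\le2\rho|x_i-y_i|$ and Cauchy--Schwarz.
For the second, $\rho^2\E\|d\|^2=\E\|z\|^2=2nb^2\rho^2$ and $4\sqrt2\le6$.
\end{proof}

It remains to choose $\rho$ privately. By Section~\ref{sec:sym}, the next theorem
implies Theorem~\ref{thm:main}.

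\begin{theorem}
There is an $\epsilon$-private algorithm that, given any symmetric $A$, returns a
unit vector $x$ such that $\E\,x^TAx\ge v^TAv-300\sqrt{\mu(v)}/\epsilon$ for every
unit vector $v$.
\end{theorem}
\begin{proof}
For $0\le j\le\lceil\log_4n\rceil$ define
\[
\rho_j=\frac{2^j}{\sqrt n},\qquad
K_j=\{y:\|y\|=1,\ \|y\|_\infty\le\rho_j\},\qquad
q_j=\max_{y\in K_j}y^TAy-\frac{144\cdot2^j}{\epsilon}.
\]
Select $\hat\jmath$ by Lemma~\ref{lem:select} with $S=2$. Then run PQ on
$K_{\hat\jmath}$ with $\rho=\rho_{\hat\jmath}$, $b=12/\epsilon$ and $\beta=\infty$.
Each of the two steps is $(\epsilon/2)$-private.

For all $y\in K_{\hat\jmath}$ we have $F(x)\ge F(y)$, and so
$x^TAx\ge y^TAy-2\Gamma$. Given $\hat\jmath$, Lemma~\ref{lem:noise} bounds the mean
of $2\Gamma$ by $144\cdot2^{\hat\jmath}/\epsilon$. Lemma~\ref{lem:select} and
Jensen's inequality now give, for every $j$,
\[
\E\,x^TAx\ \ge\ \E\,q_{\hat\jmath}\ \ge\ q_j-\frac{8(j+1)\log2}{\epsilon}
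\ \ge\ \max_{y\in K_j}y^TAy-\frac{150\cdot2^j}{\epsilon}.
\]
Take the least $j$ with $4^j\ge\mu(v)$. Then $v\in K_j$ and $2^j\le2\sqrt{\mu(v)}$.
\end{proof}

\section{Inverse Iteration and Incoherence}\label{sec:inverse}

We now prove Theorem~\ref{thm:poly}. The algorithm in Figure~\ref{fig:pii} takes a
target coherence $\mu$, which we choose privately at the end of the section. The
pair $(\lambda,d)$ is never released.

\begin{figure}[ht]
\begin{boxedminipage}{\textwidth}
\textbf{Input:} Symmetric $A$, privacy parameter $\epsilon$, and $\mu\in[1,n]$.
\begin{enumerate}
\item Let $b=1600/\epsilon$, $L=200\log(2n)$ and $s=n/(512\mu)$.
\item For $\lambda\in\R$ and $d\in\R^n$, write $D=\diag(d)$ and $M=\lambda I+D-A/b$.
Draw $(\lambda,d)$ from $\Omega_A=\{(\lambda,d):d\ge0,\ M\succ0\}$ with density
proportional to $e^{-\Phi_A}$, where
\[
\Phi_A(\lambda,d)=s\lambda+\sum_id_i+L^2\tr M^{-1}.
\]
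\item Draw $z\sim\Lap(1)^n$ and let $y=M^{-1}z$.
\item If $\|y\|_\infty>1$, output ``fail''. Otherwise output ``fail'' with
probability $1/100$.
\end{enumerate}
\textbf{Output:} $x=y/\|y\|$, unless the algorithm has failed.
\end{boxedminipage}
\caption{Private inverse iteration (PII).}\label{fig:pii}
\end{figure}

The set $\Omega_A$ and the function $\Phi_A$ are convex. On $\Omega_A$ we have
$\tr M>0$, and so $\|d\|_1\ge-n\lambda-n\|A\|/b$. Since $s\le n/4$, considering the two
signs of $\lambda$ separately gives
\begin{equation}\label{eq:coercive}
\Phi_A(\lambda,d)\ge s|\lambda|+\tfrac12\|d\|_1-n\|A\|/b.
\end{equation}
In particular $Z_A=\int_{\Omega_A}e^{-\Phi_A}$ is finite.

\begin{lemma}\label{lem:piipriv}
PII is $(\epsilon/2)$-private.
\end{lemma}
\begin{proof}
The density of $y$ is
\[
p_A(y)=\frac{2^{-n}}{Z_A}\int_{\Omega_A}e^{-\Phi_A(\lambda,d)}\,\det(M)\,e^{-\|My\|_1},
\]
where the integral is over $(\lambda,d)$. Let $A'=A+E$ be adjacent to $A$, and take
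$h,P$ from Lemma~\ref{lem:dom}. Replacing $A$ by $A'$ and $d$ by $d+h/b$ replaces $M$
by $M'=M+P/b\succeq M$. So this translation maps $\Omega_A$ into $\Omega_{A'}$, and
\[
\Phi_{A'}(\lambda,d+h/b)\le\Phi_A(\lambda,d)+2/b,\qquad
\det M'\ge\det M,\qquad
\|M'y\|_1\le\|My\|_1+4\|y\|_\infty/b.
\]
The first inequality gives $Z_{A'}\ge e^{-2/b}Z_A$. Exchanging $A$ and $A'$ gives
$Z_{A'}\le e^{2/b}Z_A$. Combining these facts,
\[
p_{A'}(y)\ge e^{-8/b}p_A(y)\qquad\text{for all }y\in[-1,1]^n,
\]
and the same holds with $A$ and $A'$ exchanged. This handles all outputs other
than ``fail''. It also shows that $\Pr\{\|y\|_\infty\le1\}$ changes by at most
$1-e^{-8/b}\le8/b$. The probability of ``fail'' is always at least $1/100$, so it
changes by a factor of at most $1+800/b\le e^{\epsilon/2}$.
\end{proof}

For the utility analysis put $G=M^{-1}$ and $X=L^2G^2$. Given $(\lambda,d)$, the
covariance of $y$ is a multiple of $X$. The next lemma shows that no diagonal entry
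of $X$ exceeds an $O(\mu/n)$ fraction of its trace. This holds for every input,
incoherent or not.

\begin{lemma}[Approximate optimality conditions]\label{lem:kkt}
With probability at least $999/1000$, all of the following hold:
\begin{enumerate}
\item $s/16\le\tr X\le16s$;
\item $X_{ii}\le16$ for all $i$;
\item $X_{ii}\ge1/16$ for all $i$ with $d_i>L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that a fixed translation maps an event into $\Omega_A$ and lowers $\Phi_A$ by
at least $a$ at each of its points. Then the event has probability at most $e^{-a}$.
We apply this along each coordinate.

Let $t$ be one of $\lambda,d_1,\dots,d_n$. If $t=\lambda$, put $\Pi=I$ and $w=s$. If
$t=d_i$, put $\Pi=e_ie_i^T$ and $w=1$. Let $Y=\tr(\Pi X)$. From
$\partial_tG=-G\Pi G$ we get
\[
\partial_t\Phi_A=w-Y.
\]
Moreover $\partial_tY=-2L^2\tr G^3$ if $t=\lambda$, and $\partial_tY=-2G_{ii}Y$ if
$t=d_i$. In both cases $0\le-\partial_tY\le2\|\Pi G\Pi\|\,Y$. Since
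$\|\Pi G\Pi\|\le\|G\Pi\|_F=\sqrt Y/L$, we obtain
\begin{equation}\label{eq:slow}
0\le\partial_t\,Y^{-1/2}\le1/L.
\end{equation}
The same bound on $\|\Pi G\Pi\|$ shows that $M-\ell\,\Pi\succ0$ whenever
$\ell<L/\sqrt Y$.

On the event $Y>16w$, increase $t$ by $L/(4\sqrt w)$. We stay in $\Omega_A$, and
by~\eqref{eq:slow} we have $Y>4w$ along the way. So $\Phi_A$ drops by at least
$\frac34L\sqrt w$.

On the event $Y<w/16$, intersected with $d_i>L$ if $t=d_i$, decrease $t$ by
$L/\sqrt w$. This is less than $L/\sqrt Y$, and $d$ remains nonnegative, so we stay in
$\Omega_A$. By~\eqref{eq:slow} we have $Y<w/9$ along the way. So $\Phi_A$ drops by at
least $\frac89L\sqrt w$.

Since $s\ge1/512$, the $2n+2$ events have total probability at most
$2ne^{-3L/4}+2e^{-L/31}\le1/1000$.
\end{proof}

Incoherence of the input is needed only to show that $\lambda$ is large. Define
\[
\xi(\mu)=\lambda_1-\max\{\langle A,U\rangle:\ U\succeq0,\ \tr U=1,\
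U_{ii}\le\mu/n\text{ for all }i\}.
\]
Then $\xi(\mu)\ge0$, with equality if $A$ has a top eigenvector of coherence at most
$\mu$.

\begin{lemma}\label{lem:shift}
If the conclusions of Lemma~\ref{lem:kkt} hold, then
$b\lambda\ge\lambda_1-2\xi(\mu)-8bL\sqrt\mu$.
\end{lemma}
\begin{proof}
Let $\Delta=\lambda_1/b-\lambda$. We may assume $\Delta>0$. We have
$D\preceq M+\Delta I$ and $\langle M,X\rangle=L^2\tr G\le L\sqrt{n\tr X}$. Since
$\tr X\le16s=n/(32\mu)$, it follows that
\[
\langle D,X\rangle\le\frac{Ln}{\sqrt{32\mu}}+\frac{\Delta n}{32\mu}.
\]
Let $U$ attain the maximum in the definition of $\xi(\mu)$. The coordinates with
$d_i\le L$ contribute at most $L$ to $\langle D,U\rangle$. The others satisfy
$U_{ii}\le\mu/n\le(16\mu/n)X_{ii}$. Hence
\[
\langle D,U\rangle\le L+\frac{16\mu}{n}\langle D,X\rangle
\le L+L\sqrt{8\mu}+\frac\Delta2\le4L\sqrt\mu+\frac\Delta2.
\]
Finally, $0\le\langle M,U\rangle=-\Delta+\xi(\mu)/b+\langle D,U\rangle$. Therefore
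$\Delta\le2\xi(\mu)/b+8L\sqrt\mu$.
\end{proof}

\begin{lemma}\label{lem:piiutil}
With probability at least $0.96$, PII returns a unit vector $x$ with
\[
x^TAx\ge\lambda_1-2\xi(\mu)-O(\epsilon^{-1}\sqrt\mu\log n).
\]
\end{lemma}
\begin{proof}
Fix $(\lambda,d)$ satisfying the conclusions of Lemma~\ref{lem:kkt}. Every row of $G$
has norm at most $4/L$. By Lemma~\ref{lem:laplace}(1),
$\Pr\{\|y\|_\infty>1\}\le4ne^{-L/8}\le1/1000$. By Lemma~\ref{lem:laplace}(2), with
probability $0.99$,
\[
\|y\|^2=\Omega(\|G\|_F^2)=\Omega(\tr X/L^2)=\Omega\big(n/(\mu L^2)\big).
\]
By Markov's inequality, $\|z\|^2\le200n$ with probability $0.99$. Counting also the
exceptional event of Lemma~\ref{lem:kkt} and the deliberate failure, we have excluded
probability at most $0.032$. Otherwise $\|z\|/\|y\|=O(L\sqrt\mu)$. From $My=z$ and
$D\succeq0$ we get
\[
x^TAx=b\left(\lambda+x^TDx-\frac{y^Tz}{\|y\|^2}\right)
\ge b\lambda-b\,\frac{\|z\|}{\|y\|}.
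\]
Now apply Lemma~\ref{lem:shift}.
\end{proof}

By Section~\ref{sec:sym}, the next theorem implies Theorem~\ref{thm:poly}.

\begin{theorem}
There is an $\epsilon$-private algorithm with running time
$\mathrm{poly}(n,\log W,\log(2/\epsilon))$ such that, for every symmetric $A$ and
every top unit eigenvector $u$ of $A$, its output is a unit vector $x$ satisfying
$x^TAx\ge\lambda_1-O(\epsilon^{-1}\sqrt{\mu(u)}\log n)$ with probability $9/10$.
\end{theorem}
\begin{proof}
For $0\le j\le\lceil\log_4n\rceil$ let $m_j=\min\{4^j,n\}$. By semidefinite
programming, compute deterministically a number $\tilde\xi_j$ within $1$ of
$\xi(m_j)$. The scores $q_j=-\tilde\xi_j-2^j/\epsilon$ change by at most $S=6$
between adjacent inputs. Select $\hat\jmath$ by Lemma~\ref{lem:select}, run PII with
$\mu=m_{\hat\jmath}$, and replace ``fail'' by $e_1$. By Lemma~\ref{lem:piipriv} this is
$\epsilon$-private.

Let $j$ be least with $4^j\ge\mu(u)$, so that $\xi(m_j)=0$. By
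Lemma~\ref{lem:select} and Markov's inequality, with probability $0.99$ we have
$q_j-q_{\hat\jmath}\le(24/\epsilon)\log(100\cdot2^{j+1})$. In that case
\[
\xi(m_{\hat\jmath})+2^{\hat\jmath}/\epsilon=O(2^j/\epsilon)=O(\sqrt{\mu(u)}/\epsilon).
\]
Both terms on the left are nonnegative, so Lemma~\ref{lem:piiutil} gives the error
bound with overall probability $0.95$.

It remains to implement Step~2 of PII. On the ball of radius $1/2$ around
$(\lambda,d)=(\|A\|/b+3,\mathbf 1)$ we have $d\ge0$ and $M\succeq I$. Together
with~\eqref{eq:coercive}, this verifies the hypotheses of Fact~\ref{fact:sample} with
$R=\mathrm{poly}(n,\|A\|)$. We sample to the accuracy required by
Lemma~\ref{lem:purify} and apply that lemma. The result is $3\epsilon$-private, runs in
the stated time, and succeeds with probability $9/10$. Replace $\epsilon$ by
$\epsilon/3$.
\end{proof}

\section{Matrices with few large eigenvalues}\label{sec:few}

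We return to PQ, now on a convex domain and with finite $\beta$. Subtracting a private
threshold from $A$ makes the objective concave in all but a few directions. In this
section
\[
\eta=\sqrt\mu/\epsilon\ge1,\qquad \tau=1/(nW),\qquad
\beta=C_0\,n\tau^{-1}\log(nW/\epsilon),
\]
where $C_0$ is a sufficiently large constant.

\begin{figure}[ht]
\begin{boxedminipage}{\textwidth}
\textbf{Input:} Symmetric $A$, privacy parameter $\epsilon$, and $\mu\in[1,n]$.
\begin{enumerate}
\item Let $\theta=\lambda_1-1300\eta+\omega$, where $\omega\sim\Lap(1/\epsilon)$.
\item Let $\rho=\sqrt{\mu/n}$ and $K=\{y:\|y\|\le1,\ \|y\|_\infty\le\rho\}$. Let $\nu$ be
uniform on $K$.
\item Let $y$ be the output of PQ on $A-\theta I$ with parameters $K$, $\nu$, $\beta$
and $b=1/\epsilon$.
\end{enumerate}
\textbf{Output:} $x=y/\|y\|$.
\end{boxedminipage}
\caption{PQ with a threshold.}\label{fig:thr}
\end{figure}

Step~1 of Figure~\ref{fig:thr} is $2\epsilon$-private, and Step~3 is
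$6\epsilon$-private by Lemma~\ref{lem:pqpriv}. Call the noise \emph{good} if
$|\omega|\le5\eta$ and $\Gamma\le600\eta$. By Lemma~\ref{lem:noise} this has
probability at least $0.98$.

\begin{lemma}\label{lem:thrutil}
Suppose $A$ has a top unit eigenvector $u$ with $\mu(u)\le\mu$, and fix good noise. With
probability $0.99$ we have $x^TAx\ge\lambda_1-1305\eta$ and
$(\lambda_1-\lambda_2)\sin\angle(x,u)=O(\eta)$.
\end{lemma}
\begin{proof}
The objective $F(y)=y^T(A-\theta I)y+N(y)$ is $\Lambda$-Lipschitz on $K$ for some
$\Lambda$ with $1\le\Lambda=O(nW/\epsilon)$. Shrink $K$ towards a maximizer of $F$ by the
factor $\tau/(2\Lambda)$. On the resulting subset of $K$ we have $F\ge\max_KF-\tau$.
Hence
\[
\Pr\{F(y)<\max\nolimits_KF-2\tau\}\le(2\Lambda/\tau)^ne^{-\beta\tau}\le1/100.
\]
Suppose this event does not occur. We have $|N|\le600\eta$ on $K$, and $u\in K$, so
$F(u)\ge695\eta$. Therefore
\[
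y^T(A-\theta I)y\ge695\eta-2\tau-600\eta\ge93\eta.
\]
This gives $x^TAx>\theta\ge\lambda_1-1305\eta$, and also $\|y\|^2\ge93/1305\ge1/15$.

Let $g=\lambda_1-\lambda_2$ and $\phi=\angle(x,u)$, with the sign of $u$ chosen so that
$x^Tu\ge0$. The point $y'=\|y\|u$ lies in $K$, and $\|y-y'\|\le\sqrt2\sin\phi$. From
$F(y)\ge F(y')-2\tau$ we get
\[
\frac{g\sin^2\phi}{15}\le y'^TAy'-y^TAy\le\sqrt2\,\Gamma\sin\phi+2\tau.
\]
Multiply by $g$ and use $g\tau\le2$. This gives
$(g\sin\phi)^2\le O(\eta)\,g\sin\phi+60$, so $g\sin\phi=O(\eta)$.
\end{proof}

\begin{lemma}\label{lem:thrsample}
For every input, every value of the noise and every $\zeta\in(0,1/2)$, one can sample
within total variation distance $\zeta$ of a distribution whose density is within a
factor $e^{\pm\epsilon}$ of the conditional density of $y$. If the noise is good and $r$
eigenvalues are at least $\lambda_1-1305\eta$, this takes time
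$(nW/\epsilon)^{O(r)}\,\mathrm{poly}(\log(1/\zeta))$.
\end{lemma}
\begin{proof}
Write the positive part of $\beta(A-\theta I)$ as $V^TV$, where $V$ has one row for each
of the $k$ eigenvalues of $A$ above $\theta$. Then $\Psi(y)=\|Vy\|^2-\beta F(y)$ is
convex. Let $\kappa=c\epsilon/n$ for a small constant $c$, and let $T$ be the set of
integer multiples of $\kappa$ of absolute value at most $\|V\|+1/\kappa$. For $w\in T^k$
define the log-concave function
\[
f_w(y)=\exp\big(2w^TVy-\|w\|^2-\Psi(y)\big),\qquad y\in K.
\]
Then
\[
\sum_{w\in T^k}f_w(y)=e^{\beta F(y)}\prod_{i=1}^k\ \sum_{t\in T}e^{-(t-(Vy)_i)^2}.
\]
Since $|(Vy)_i|\le\|V\|$, comparison with the Gaussian integral shows that each inner sum
is $(\sqrt\pi+O(\kappa))/\kappa$. So the product is constant on $K$ up to a factor
$e^{\pm O(c\epsilon)}$.

The set $K$ contains the ball of radius $1/\sqrt n$ about the origin and lies in the unit
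ball, so Fact~\ref{fact:sample} applies to each $f_w$. Estimate all the integrals
$\int_Kf_w$ within a factor $e^{\pm c\epsilon}$, with total failure probability
$\zeta/2$. Choose $w$ in proportion to the estimates, and sample from $f_w$ within
distance $\zeta/2$. For small $c$ this proves the first claim. For good noise we have
$k\le r$ and $\|V\|^2\le1305\beta\eta$. Then $|T|$ and the parameter $R$ of
Fact~\ref{fact:sample} are $(nW/\epsilon)^{O(1)}$, which gives the running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Run the algorithm of Figure~\ref{fig:thr} on the matrix $B$ of Section~\ref{sec:sym},
using the sampler of Lemma~\ref{lem:thrsample}. On every input, the output is within
distance $\zeta$ of that of a $10\epsilon$-private algorithm. Lemma~\ref{lem:purify}
makes it $12\epsilon$-private. The failure probability is at most $0.02$ for the noise,
$e/100$ for Lemma~\ref{lem:thrutil} under the modified density, and $0.01+\zeta$ for
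Lemma~\ref{lem:purify}. The total is below $1/10$. Above any level, $B$ has at most twice
as many eigenvalues as $A$ has singular values. Replace $\epsilon$ by $\epsilon/12$ and
take $C$ large enough.
\end{proof}

\section{Lower Bound}

We hide one secret bit in each of $n/2$ columns. The other columns are public. They
create a spectral gap, which forces a good output to reveal most of the bits.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p=n/2$, $s=n/\mu$, $t=\mu/2$, $g=\lceil1/\epsilon\rceil$ and $a=g/2$. Split $[p]$
into $s$ consecutive blocks of size $t$. For $y\in\{-1,1\}^p$, let $R_y\in\R^{s\times p}$
have entry $y_j$ in position $(i,j)$ if $j$ is in block $i$, and $0$ otherwise. Let $A_y$
consist of the $s\times n$ matrix
\[
a\left[\ \tfrac1s\mathbf 1_s\mathbf 1_p^T\ \middle|\ R_y\ \right]
\]
followed by $n-s$ zero rows.

The nonzero block of $A_yA_y^T$ is $a^2t(I+uu^T)$, where $u=\mathbf 1_s/\sqrt s$. Hence
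$\sigma_1=a\sqrt\mu$ and $\sigma_2^2\le\sigma_1^2/2$. The top singular vectors are $u$,
padded with zeros, and $v=(\mathbf 1_p,y)/\sqrt n$. So $\mu_1(A_y)=\mu$.

For a full decomposition, take as left vectors the normalized Walsh--Hadamard basis on
each group of $s$ consecutive coordinates. As right vectors take
$(\mathbf 1_p,\pm y)/\sqrt n$, together with $(h,0)/\sqrt p$ and $(0,h\circ y)/\sqrt p$
for all nonconstant Walsh--Hadamard vectors $h\in\{-1,1\}^p$. Here $\circ$ is the
entrywise product. The vectors $(0,h\circ y)$ with $h$ constant on blocks are mapped to
multiples of the $s-1$ nonconstant left vectors of the first group. All remaining right
vectors other than $v$ lie in the kernel. For this decomposition $\mu(A_y)=\mu$.

Let $y$ be uniform, let $x$ be the output on $A_y$, and put $\phi=\angle(x,v)$ and
$\mathrm{err}=\E[\sigma_1-\|A_yx\|]$. We have
$\|A_yx\|^2\le\sigma_1^2(1-\frac12\sin^2\phi)$, and so
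$\E\sin^2\phi\le4\,\mathrm{err}/\sigma_1$.

Guess $\hat y_j=1$ if $x_jx_{p+j}\ge0$, and $\hat y_j=-1$ otherwise. If the guess is wrong,
then $x$ differs from $v$ by at least $1/\sqrt n$ in coordinate $j$ or $p+j$, and the same
is true with $-v$ in place of $v$. So the number of wrong guesses is at most
$n\min_\pm\|x\pm v\|^2\le2n\sin^2\phi$. Therefore
\begin{equation}\label{eq:recon}
\frac1p\sum_j\Pr\{\hat y_j\ne y_j\}\le\frac{16\,\mathrm{err}}{\sigma_1}.
\end{equation}

Now fix all bits but $y_j$, and let $\alpha_\pm$ be the probability of a wrong guess when
$y_j=\pm1$. Flipping $y_j$ changes one entry by $g$, which is a chain of $g$ neighboring
steps. We have $g\epsilon\le2$ and $ge^{g\epsilon}\delta\le1/2$. Applying privacy along
the chain gives
\[
1-\alpha_+\le e^2\alpha_-+\tfrac12\qquad\text{and}\qquad
1-\alpha_-\le e^2\alpha_++\tfrac12.
\]
Adding these, $(\alpha_++\alpha_-)/2\ge1/(2+2e^2)\ge1/17$. By~\eqref{eq:recon},
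$\mathrm{err}\ge\sigma_1/272\ge\sqrt\mu/(544\epsilon)$. Some fixed $y$ has at least this
expected error.
\end{proof}

\section{Conclusions and Open Problems}

Under entry-level privacy, the minimax error for the top singular vector is
$\Theta(\sqrt{\mu_1}/\epsilon)$ throughout the range $0\le\delta\le\epsilon/30$. We leave
three questions open.
\begin{enumerate}
\item Can the factor $\log n$ in Theorem~\ref{thm:poly} be removed in polynomial time for
every spectrum? In PII it is the price of keeping all $n$ coordinates of $y$ bounded at
once.
\item Can the guarantee of Theorem~\ref{thm:poly} be achieved in time nearly linear in the
number of nonzero entries?
\item What is the optimal error for rank-$k$ approximation in the spectral norm under pure
privacy, in terms of the coherence of the top $k$ singular vectors?
\end{enumerate}

\appendix

\section{Deviation bounds}

\begin{lemma}\label{lem:laplace}
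Let $z\sim\Lap(1)^n$.
\begin{enumerate}
\item For every vector $g\ne0$, we have $\Pr\{|g^Tz|>1\}\le4e^{-1/(2\|g\|)}$.
\item For every symmetric $G\ne0$ and $\alpha>0$, we have
$\Pr\{\|Gz\|^2<\alpha^2\|G\|_F^2/2\}\le2\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|a|\le1/2$ we have $\E e^{az_i}=1/(1-a^2)\le e^{2a^2}$. With $t=1/(2\|g\|)$ this gives
$\E e^{\pm tg^Tz}\le e^{1/2}$. The first claim follows from Markov's inequality.

For a unit vector $w$, the characteristic function of $w^Tz$ is
$\prod_i(1+w_i^2t^2)^{-1}\le(1+t^2)^{-1}$. By Fourier inversion the density of $w^Tz$ is at
most $1/2$, so $\Pr\{|w^Tz|\le\alpha\}\le\alpha$. Let $G=\sum_i\gamma_iw_iw_i^T$ be an
eigendecomposition. By Markov's inequality, with probability at least $1-2\alpha$ the
indices with $|w_i^Tz|\le\alpha$ carry at most half of $\sum_i\gamma_i^2$. In that case
$\|Gz\|^2=\sum_i\gamma_i^2(w_i^Tz)^2\ge\alpha^2\|G\|_F^2/2$.
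\end{proof}

\section{Sampling with pure privacy}

We use polynomial-time rounding, sampling and integration of log-concave functions in the
following form.

\begin{fact}[\cite{LV06,LV07}]\label{fact:sample}
Let $\Phi:\R^m\to\R\cup\{\infty\}$ be convex and given by an evaluation oracle. Suppose we
are given $y_0$ and $R\ge2$ such that $\Phi\le R$ on the ball of radius $1/R$ around $y_0$,
and $\Phi(y)\ge\|y-y_0\|/R-R$ for all $y$. Then one can sample within total variation
distance $\zeta$ of the density proportional to $e^{-\Phi}$ in time
$\mathrm{poly}(m,\log R,\log(1/\zeta))$. In time that is also polynomial in $1/\alpha$, one
can estimate $\int e^{-\Phi}$ within a factor $e^{\pm\alpha}$ with probability $1-\zeta$.
\end{fact}

An error in total variation can destroy pure privacy. The standard repair is to round the
output and mix it with the uniform distribution; see~\cite{BV18}.

\begin{lemma}\label{lem:purify}
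There is a $\zeta\le1/200$ with $\log(1/\zeta)=O(n\log(nW/\epsilon))$ such that the following
holds. Let $\mathcal M$ and $\mathcal M'$ return unit vectors in $\R^n$. Suppose that
$\mathcal M$ is $\epsilon'$-private, and that on every input the two output distributions
are within total variation distance $\zeta$. Then an efficient post-processing of
$\mathcal M'$ is $(\epsilon'+2\epsilon)$-private and returns a unit vector. With probability
$0.99$ it moves the output by at most $1/(nW)$, and so changes $x^TAx$ and
$(\lambda_1-\lambda_2)\sin\angle(x,u)$ by $O(1)$.
\end{lemma}
\begin{proof}
Let $Q$ be the set of points of $[-1,1]^n$ whose coordinates are multiples of $1/(10n^2W)$,
and let $\zeta=\epsilon/(200|Q|)$. Round the output towards zero to a point of $Q$. With
probability $1/100$, replace it by a uniform point of $Q$. Then normalize, sending $0$ to
$e_1$. Unless the replacement occurs, the output moves by at most
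$2\sqrt n/(10n^2W)\le1/(nW)$. The effect on the two error measures follows from
$\|A\|\le nW$.

When this procedure is applied to $\mathcal M$, the point of $Q$ is $\epsilon'$-private and
takes each value with probability at least $1/(100|Q|)$. Passing to $\mathcal M'$ changes
each probability by at most $\zeta$, hence by a factor between $1-\epsilon/2\ge e^{-\epsilon}$
and $1+\epsilon/2\le e^\epsilon$.
\end{proof}

\begin{thebibliography}{BDWY16}\small

\bibitem[ALO15]{ALO15} Z.~Allen-Zhu, Z.~Liao and L.~Orecchia. Spectral sparsification and
regret minimization beyond matrix multiplicative updates. STOC 2015.

\bibitem[BDWY16]{BDWY16} M.-F.~Balcan, S.~S.~Du, Y.~Wang and A.~W.~Yu. An improved
gap-dependency analysis of the noisy power method. COLT 2016.

\bibitem[BSS12]{BSS12} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan
sparsifiers. \emph{SIAM J. Comput.}, 2012.

\bibitem[BV18]{BV18} V.~Balcer and S.~Vadhan. Differential privacy on finite computers.
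ITCS 2018. arXiv:1709.05396.

\bibitem[CC26]{CC26} D.~Cortild and C.~Cartis. Quadratic objective perturbation:
curvature-based differential privacy. arXiv:2605.05905.

\bibitem[CMS11]{CMS11} K.~Chaudhuri, C.~Monteleoni and A.~Sarwate. Differentially private
empirical risk minimization. \emph{JMLR}, 2011.

\bibitem[CSS12]{CSS12} K.~Chaudhuri, A.~Sarwate and K.~Sinha. Near-optimal differentially
private principal components. NIPS 2012.

\bibitem[CSS26]{CSS26} H.~Chen, D.~N.~Sridharan and D.~Steurer. Pure privacy for structured
problems in polynomial time. arXiv:2612.34609.

\bibitem[DN03]{DN03} I.~Dinur and K.~Nissim. Revealing information while preserving privacy.
PODS 2003.

\bibitem[dN25]{dN25} T.~d'Orsi and G.~Novikov. Tight differentially private PCA via matrix
coherence. arXiv:2510.26679.

\bibitem[DP93]{DP93} C.~Delorme and S.~Poljak. Laplacian eigenvalues and the maximum cut
problem. \emph{Math. Programming}, 1993.

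\bibitem[HP14]{HP14} M.~Hardt and E.~Price. The noisy power method: a meta algorithm with
applications. NIPS 2014. arXiv:1311.2495.

\bibitem[HR12]{HR12} M.~Hardt and A.~Roth. Beating randomized response on incoherent
matrices. STOC 2012. arXiv:1111.0623.

\bibitem[HR13]{HR13} M.~Hardt and A.~Roth. Beyond worst-case analysis in private singular
vector computation. STOC 2013. arXiv:1211.0975.

\bibitem[KLR22]{KLR22} F.~Koehler, H.~Lee and A.~Risteski. Sampling approximately low-rank
Ising models: MCMC meets variational methods. COLT 2022.

\bibitem[KT13]{KT13} M.~Kapralov and K.~Talwar. On differentially private low rank
approximation. SODA 2013.

\bibitem[LNEN26]{LNEN26} D.~V.~Le, T.~D.~Nguyen, A.~Ene and H.~L.~Nguyen. Differentially
private preconditioned power iteration method for principal component analysis that adapts
to the coherence. arXiv:2610.36691.

\bibitem[LV06]{LV06} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions:
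sampling, rounding, integration and optimization. FOCS 2006.

\bibitem[LV07]{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and
sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.

\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy.
FOCS 2007.

\bibitem[NEN26]{NEN26} T.~D.~Nguyen, A.~Ene and H.~L.~Nguyen. Adaptive power iteration method
for differentially private PCA. arXiv:2602.11454.

\bibitem[NRVW20]{NRVW20} S.~Neel, A.~Roth, G.~Vietri and Z.~S.~Wu. Oracle efficient private
non-convex optimization. ICML 2020. arXiv:1909.01783.

\bibitem[NRW19]{NRW19} S.~Neel, A.~Roth and Z.~S.~Wu. How to use heuristics for differential
privacy. FOCS 2019. arXiv:1811.07765.

\bibitem[Vav92]{Vav92} S.~Vavasis. Approximation algorithms for indefinite quadratic
programming. \emph{Math. Programming}, 1992.

\end{thebibliography}
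\end{document}
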